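# The Computational Price of Unilateral Coverage in Offline Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Unilateral coverage suffices for learning a Nash equilibrium of a general-sum Markov game from offline data, but the known algorithms search over an entire strategy class. We ask whether partial coverage is itself a source of computational hardness. To isolate it, we study turn-based games, which backward induction solves when the game is known. For $m\ge3$ players we determine the exact limit of polynomial-time learning with Markov strategies. One player can be made to nearly best respond, and unless $\mathsf{NP}=\mathsf{RP}$, no nontrivial guarantee can be given to two players. This holds with two actions, constant horizon and constant unilateral coefficient, even if every subgame-perfect equilibrium is covered. For two players with total rewards in $[0,1]$, every gap below $3/4$ is hard. We then show that memory removes the obstacle. For fixed $m$ and horizon $H$, strategies with $O(m\log(mH/\epsilon))$ bits of memory attain the known statistical rate, up to an additive $\epsilon$, in polynomial time. For $m\ge3$ and small $\epsilon$, polynomial time requires $\Omega(m\log(1/\epsilon))$ bits, although no memory is needed when time is unlimited.

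## 1 Introduction

In offline reinforcement learning (RL), the learner works from a fixed dataset, and a central question is what the dataset must cover. With a single agent it is enough to cover one optimal policy. In Markov games the corresponding condition is *unilateral coverage*: the data cover a Nash equilibrium (NE) and every deviation from it by one player [Cui and Du, 2022a; Zhong et al., 2022]. For tabular single-agent problems and two-player zero-sum games, pessimistic value iteration learns under these conditions in polynomial time.

Cui and Du [2022b] proved that unilateral coverage is also statistically sufficient in general-sum games. Their algorithm minimizes a surrogate for the equilibrium gap, which may require enumerating all strategies. They relate this cost to the PPAD-hardness of solving a known general-sum game, and suggest that a well-structured strategy class might avoid it.

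Turn-based games are a natural test of this explanation. They have deterministic equilibria, which backward induction finds in linear time. Any hardness in learning them offline must come from the missing data.

> *If a game is easy to solve when it is known, is it easy to solve from data with unilateral coverage?*

For Markov strategies the answer is no, and we find exactly how much remains possible. For strategies with memory and a fixed number of players, the answer in turn-based games is yes, and we find how much memory is needed.

### 1.1 Main Novelties and Contributions

We normalize each player's total reward to $[0,1]$. The gap, which sums the players' gains from deviating, is then at most $m$. All hardness statements assume $\mathsf{NP}\ne\mathsf{RP}$.

**1. The exact threshold for Markov strategies.** A polynomial-time learner can make one chosen player nearly best respond, so it can achieve gap $m-1+\epsilon$. For $m\ge3$, it cannot keep two players' gains from deviating below $1-\epsilon$ (Theorem 1). The threshold is therefore $m-1$, whereas exhaustive search achieves gap $\epsilon$ from polynomially many samples.

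**2. Hardness for two players.** Gap $3/4-\epsilon$ is hard for Markov strategies, and gap $1-\epsilon$ is hard for deterministic ones (Theorem 2). For deterministic Markov strategies the threshold is thus $m-1$ for every $m\ge2$.

**3. Efficient surrogate minimization with memory.** The surrogate becomes tractable over a larger strategy class. For fixed $m$, we obtain the rate of Cui and Du in polynomial time with $O(m\log(mH/\epsilon))$ bits of memory (Theorem 3).

**4. A matching memory lower bound.** For $m\ge3$, polynomial time requires $\Omega(m\log(1/\epsilon))$ bits. This remains true if the data cover all joint deviations by $m-1$ players (Theorem 4).

### 1.2 Technical Overview of the Reduction

Suppose a third player, the referee, must hand the move to player 1 or player 2. Whoever receives it has an action that never appears in the data and may be very profitable. To deter a deviation by player 1 that leads here, the referee should choose player 2, and conversely. A Markov strategy does not know who deviated, so the referee's choice acts as a Boolean variable. Deterring all deviations becomes a satisfiability problem.

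Three further steps turn this into a sharp result.

- The referee could randomize, so we repeat its choice $K$ times. The probabilities of always avoiding player 1 and of always avoiding player 2 then have product at most $4^{-K}$.
- The learner may output any equilibrium, covered or not. We make the uncovered actions profitable only with a secret key, which a best response knows and the learner does not.
- Subgame perfection requires the uncovered actions along the true punishments to be unprofitable. We hide these punishments in a random row or column of a grid. The learner cannot locate them, and the conflict persists because every row meets every column.

### 1.3 Related Work

**Offline Markov games.** Efficient algorithms for zero-sum games are given by Cui and Du [2022a,b], Zhong et al. [2022] and Yan et al. [2022]. Zhang, Bai and Jiang [2023] extend surrogate minimization to general function approximation, with information-theoretic guarantees. Chen and Zhang [2026a,b] study regularized methods for general-sum and potential games, and object that unilateral coverage refers to an unknown equilibrium. We are not aware of an earlier approximation threshold or memory bound for efficient learning under unilateral coverage.

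**Hardness in known games.** Stationary equilibria of discounted turn-based games are PPAD-hard [Daskalakis et al., 2023; Jin et al., 2023], but this does not apply to a finite horizon. Equilibria with side constraints are hard to find [Gilboa and Zemel, 1989]. The closest such results concern payoff constraints in turn-based games [Ummels and Wojtczak, 2011], including acyclic ones [Hansen and Sølvsten, 2020]. Our learner has no side constraint, and every game we construct is easy to solve once revealed. Encoding satisfiability through a forgetful player goes back to Koller and Megiddo [1992]. Our secret keys are the usual combination locks of RL lower bounds.

**Dynamic programming over sets of values.** This idea is due to Abreu et al. [1990]. Algorithmic versions for known games include MacDermed and Isbell [2009] and Zhang, Cheng and Conitzer [2023]. We apply it to the surrogate of Cui and Du, with the list thinning familiar from knapsack approximation [Ibarra and Kim, 1975].

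## 2 Preliminaries

**Turn-based Markov Game.** There are $m$ players, $S$ states, $A$ actions, a horizon $H$ and an initial state $s_1$. Each pair $(h,s)$ has a known *owner*, who alone chooses the action. The transitions $P_h(\cdot\mid s,a)$ and mean rewards $r_{h,j}(s,a)$ are unknown. Rewards are nonnegative, and each player's total reward from any $(h,s)$ is at most 1. Games with per-step rewards in $[0,1]$ take this form after division by $H$.

Let $V_j^\pi$ be player $j$'s value at $s_1$. Let $V_j^{*,\pi_{-j}}$ be its best response value over all history-dependent deviations. Define
$$\mathrm{Gap}_j(\pi)=V_j^{*,\pi_{-j}}-V_j^\pi\in[0,1],\qquad \mathrm{Gap}(\pi)=\sum_{j\in[m]}\mathrm{Gap}_j(\pi).$$
An NE has gap zero. A *subgame-perfect equilibrium* (SPE) here means a Markov strategy that is an NE from every $(h,s)$. These are the possible outputs of backward induction.

**Definition 1.** A *$b$-bit strategy* has a shared memory $w_h$ with at most $2^b$ values and a fixed initial value. The owner draws its action from $\pi_h(\cdot\mid s_h,w_h)$, and $w_{h+1}$ is a function of $(h,w_h,s_h,a_h,s_{h+1})$. Both rules are given as tables. Markov strategies are the case $b=0$.

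**Offline Data.** For each $h$ the dataset has $n$ tuples $(s,a,\mathbf r,s')$, where $(s,a)\sim d_h$ and $(\mathbf r,s')$ is drawn from the game. All tuples are independent. We write $d_h^\pi$ for the state-action distribution of $\pi$.

**Definition 2.** For a Markov strategy $\pi$, let
$$C_k(\pi)=\max_{\pi',h,s,a}\frac{d_h^{\pi'}(s,a)}{d_h(s,a)},$$
where $0/0=0$ and $\pi'$ ranges over Markov strategies that differ from $\pi$ for at most $k$ players.

Thus $C(\pi):=C_1(\pi)$ is the population unilateral coefficient of Cui and Du. The coefficient $C_m$ does not depend on $\pi$ and measures coverage of all strategies.

**Definition 3.** Fix $m$, $A$, $H$, a goal and a coverage promise. An *efficient learner* is a randomized algorithm that uses $\mathrm{poly}(S)$ samples and time. It must meet the goal with probability at least $2/3$ on every instance satisfying the promise.

Our lower bounds hold even if the learner is given $d_h$ and the exact rewards and transitions on its support.

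## 3 The Limit of Efficient Learning with Markov Strategies

We first adapt the surrogate of Cui and Du to turn-based games. Let $n_h(s,a)$ be the sample counts. Let $\widehat r,\widehat P$ be the empirical rewards and transitions, set to zero at unseen pairs. Index 0 denotes the average player, so $r_{h,0}=\frac1m\sum_j r_{h,j}$. Put
$$\iota=2\log\frac{8mSAH}{\delta},\qquad \beta_h(s,a)=\sqrt{\frac{S\iota}{n_h(s,a)\vee1}},\qquad \mathcal E(C)=2HS\iota\sqrt{\frac{AC}{n}}.$$

A strategy assigns to each state-action history a *profile* $x=(x_0,\dots,x_m)\in[0,1]^{m+1}$, with $x=0$ at time $H+1$. Suppose the history ends at $(h,s)$, whose owner $i$ plays the mixed action $\lambda$. Let $x^{a,s'}$ be the profile after action $a$ and next state $s'$. Define
$$q_j(a)=\operatorname{proj}_{[0,1]}\Big\{\widehat r_{h,j}(s,a)+\sum_{s'}\widehat P_h(s'\mid s,a)\,x_j^{a,s'}\pm\beta_h(s,a)\Big\},\tag{1}$$
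with the minus sign for $j=0$ and the plus sign otherwise. Then set
$$x_i=\max_a q_i(a),\qquad x_j=\sum_a\lambda(a)q_j(a)\quad(j\ne i).\tag{2}$$
So $x_0$ is a pessimistic average value, and the other coordinates are optimistic best response values. The surrogate is
$$\Phi(\pi)=\sum_{j=1}^m x_j-mx_0,$$
evaluated at $s_1$.

### 3.1 Guarantees for Markov Strategies

**Proposition 1.** With probability $1-\delta$, every strategy satisfies $\mathrm{Gap}(\pi)\le\Phi(\pi)$, and every Markov strategy satisfies $\Phi(\pi)\le\mathrm{Gap}(\pi)+4m\,\mathcal E(C(\pi))$.

Minimizing $\Phi$ by exhaustive search therefore recovers the rate of Cui and Du in our normalization, up to logarithmic factors. Backward induction gives two weaker guarantees.

**Proposition 2.** Each of the following can be computed in time polynomial in $m,S,A,H,n$, and satisfies its bound with probability $1-\delta$.

(a) For any chosen player $i$, a deterministic Markov strategy with $\mathrm{Gap}_i\le4\min_\pi\mathcal E(C(\pi))$.

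(b) A deterministic Markov strategy with $\mathrm{Gap}\le2m\,\mathcal E(C_m)$.

### 3.2 Computational Lower Bounds

Part (a) ignores the incentives of all players but one. Our main result shows that it cannot be improved.

**Theorem 1.** Assume $\mathsf{NP}\ne\mathsf{RP}$. For every $m\ge3$ and $\epsilon\in(0,1)$ there is a constant $H$ such that, with $A=2$, no efficient learner outputs a Markov strategy with
$$\mathrm{Gap}_j(\pi^{\mathrm{output}})\le1-\epsilon\quad\text{for at least two players }j.$$
This holds under either of the following promises:

(a) Every SPE $\pi^*$ has $C(\pi^*)\le2^H$.

(b) All players have the same reward, and some deterministic Markov NE has $C(\pi^*)\le2^H$.

The learner is free to choose the two players. Appendix C.3 gives two extensions. Under the randomized exponential time hypothesis, time $2^{S^{1-c}}$ is insufficient for every $c>0$, so enumeration is nearly optimal. If the horizon may grow, the theorem also holds for data from uniformly random play.

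**Theorem 2.** Assume $\mathsf{NP}\ne\mathsf{RP}$ and let $m=A=2$. For every $\epsilon>0$ there is a constant $H$ with the following property. Under the promise that some deterministic Markov NE has $C(\pi^*)\le2^H$, no efficient learner outputs a Markov strategy with gap at most $3/4-\epsilon$. Nor does one output a deterministic Markov strategy with gap at most $1-\epsilon$.

A gap of at most $m-1-\epsilon$ forces $\mathrm{Gap}_j\le1-\epsilon/(m-1)$ for two players. Together with Proposition 2(a), this gives the threshold.

**Corollary 1.** Assume $\mathsf{NP}\ne\mathsf{RP}$. Consider the gaps that can be guaranteed in time and samples polynomial in $S,A,H,C(\pi^*)$, where $\pi^*$ is a Markov NE. Their infimum is $m-1$ for Markov outputs when $m\ge3$, and for deterministic Markov outputs when $m\ge2$.

In a turn-based game only one player's action matters at each state, so Markov coarse correlated equilibria coincide with Markov NE. Cui and Du ask for efficient offline algorithms for coarse correlated equilibria. By Theorems 1 and 2, any such algorithm under unilateral coverage must output non-Markov strategies.

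## 4 An Efficient Algorithm with Memory

A Markov strategy must use the same continuation at a state however that state is reached. With memory, the vectors $x^{a,s'}$ in (1) can be chosen separately for each predecessor. The set of achievable profiles then satisfies a backward recursion. Algorithm 1 in Appendix A keeps a short list that approximates this set at each $(h,s)$. The output strategy remembers its position in the current list.

### 4.1 Time and Sample Complexity Guarantees

**Theorem 3.** For $\epsilon\in(0,1)$, Algorithm 1 runs in time $(mSAH/\epsilon)^{O(m)}\,\mathrm{poly}(n,\iota)$. It outputs a strategy with $\lceil(m+1)\log_2(1+8mH/\epsilon)\rceil$ bits of memory. With probability $1-\delta$,
$$\mathrm{Gap}(\pi^{\mathrm{output}})\le\min_{\pi\ \mathrm{Markov}}\Big[\mathrm{Gap}(\pi)+8mHS\iota\sqrt{AC(\pi)/n}\Big]+\epsilon.$$

The algorithm does not need to know $d_h$ or any coverage coefficient.

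### 4.2 A Lower Bound on Memory

**Theorem 4.** Assume $\mathsf{NP}\ne\mathsf{RP}$. There is an absolute constant $c>0$ such that the following holds for all $m\ge3$ and $0<\epsilon\le(64m)^{-2}$, with $A=2$ and some $H=O(m\log(1/\epsilon))$. If
$$b\le cm\log_2(1/\epsilon)-1,$$
then no efficient learner outputs a $b$-bit strategy with gap at most $\epsilon$. This holds even under the promise that some deterministic Markov NE has $C_{m-1}(\pi^*)\le2^H$.

For these parameters Theorem 3 uses $O(m\log(1/\epsilon))$ bits, so the bounds match up to an absolute constant.

The results also identify the coverage needed to learn Markov strategies to arbitrary accuracy. Statistically, bounded $C_1$ suffices. Computationally, bounded $C_{m-1}$ does not suffice (Theorems 2 and 4), while bounded $C_m$ does (Proposition 2(b)).

## 5 Conclusion

Partial coverage makes equilibrium learning hard even in games that are easy to solve when known. With Markov strategies and at least three players, polynomial time can secure the incentives of one player and no more. A few bits of memory per player restore efficiency for any fixed number of players and fixed accuracy.

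Three questions remain open. For two players and randomized Markov outputs, we only place the threshold in $[3/4,1]$. The covered equilibria in Theorems 2 and 4 are not subgame perfect, and we do not know whether the same bounds hold under the promise of Theorem 1(a). Finally, Theorem 3 is limited to turn-based games.

## A Algorithms

For a finite set of vectors, $\mathrm{Thin}_\eta$ keeps one vector from each occupied cube of the grid of side $\eta$. Every kept vector stores the choices that produced it. At a state owned by $i$, let $z\oplus_\lambda q$ be the vector with coordinate $i$ equal to $\max(z_i,q_i)$ and every other coordinate $j$ equal to $z_j+\lambda q_j$.

**Algorithm 1: Surrogate Minimization with Memory**

Set $\eta=\epsilon/(8mH)$ and $X_{H+1}(s)=\{0\}$. Let $\Lambda$ be the multiples of $1/\lceil A/\eta\rceil$ in $[0,1]$. For $h=H,\dots,1$ and every $s$:

1. For each action $a$, start with $Y=\{0\}$. For each $s'$ in turn, replace $Y$ by
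$$\mathrm{Thin}_{\eta/S}\{y+\widehat P_h(s'\mid s,a)x:\ y\in Y,\ x\in X_{h+1}(s')\}.$$
Substitute each resulting vector for the sum in (1), obtaining a list $Q(a)$.
2. Start with $Z_0=\{0\}$ and $Z_\mu=\emptyset$ for all other $\mu\in\Lambda$. For each $a$ in turn, simultaneously replace every $Z_\mu$ by
$$\mathrm{Thin}_{\eta/A}\{z\oplus_\lambda q:\ \lambda\in\Lambda,\ \lambda\le\mu,\ z\in Z_{\mu-\lambda},\ q\in Q(a)\}.$$
3. Set $X_h(s)=\mathrm{Thin}_\eta(Z_1)$.

The output strategy starts at the element of $X_1(s_1)$ that minimizes $\sum_{j\ge1}x_j-mx_0$. At an element of $X_h(s)$, it plays the stored mixed action. After observing $(a,s')$, it moves to the stored element of $X_{h+1}(s')$.

## B Technical Lemmas

### B.1 Concentration

**Lemma 1.** With probability $1-\delta$, both statements hold.

(i) For all $h,s,a$, all $j\in\{0,\dots,m\}$ and all $f\in[0,1]^S$,
$$\big|(\widehat r_{h,j}+\widehat P_hf-r_{h,j}-P_hf)(s,a)\big|\le\beta_h(s,a).$$

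(ii) If $d_h^\pi\le Cd_h$ for all $h$, then $\mathbb E_\pi\sum_h\beta_h(s_h,a_h)\le\mathcal E(C)$.

*Proof.* Part (i) is immediate at unseen pairs, where $\beta_h\ge2$. For the other pairs, condition on the counts. For $j\ge1$ and $f\in\{0,1\}^S$, Hoeffding's inequality bounds the failure probability by $2e^{-S\iota/2}$. A union bound gives total failure probability at most $\delta/2$. Convexity extends the claim to $j=0$ and to $f\in[0,1]^S$.

For (ii) we use the count bound of Xie et al. [2021], in the form $n_h(s,a)\vee1\ge nd_h(s,a)/(4\iota)$. It is trivial when $nd_h(s,a)\le4\iota$. Otherwise it fails with probability at most $e^{-\iota/2}$ by the Chernoff bound. So it holds everywhere with probability $1-\delta/2$. On this event, Cauchy–Schwarz gives
$$\sum_{s,a}d_h^\pi(s,a)\beta_h(s,a)\le2\iota\sqrt{SC/n}\sum_{s,a}\sqrt{d_h^\pi(s,a)}\le2S\iota\sqrt{AC/n}.$$
Sum over $h$. ∎

### B.2 Source Problems

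We use two published theorems.

**Gap-3SAT** [Arora et al., 1998; Dinur, 2007]. There is a constant $\gamma>0$ such that it is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which every assignment violates at least a $4\gamma$ fraction of the clauses. Dinur's reduction maps a 3SAT instance of size $N$ to one of size $N\,\mathrm{polylog}\,N$.

**Label Cover** [Arora et al., 1998; Raz, 1998]. An instance is a bipartite graph with a map $p_{uv}:\Sigma'\to\Sigma$ on each edge. A labeling $f$ gives left vertices labels in $\Sigma'$ and right vertices labels in $\Sigma$. The *value* is the largest fraction of edges on which a labeling has $p_{uv}(f(u))=f(v)$. There is a constant $\alpha>0$ such that, for every $T\ge1$, it is NP-hard to distinguish value 1 from value at most $2^{-\alpha T}$, with $|\Sigma'|=7^T$ and $|\Sigma|=2^T$.

Below, a random vertex always means an endpoint of a uniformly random edge.

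### B.3 Describing Games by Graphs

We describe games as directed acyclic graphs with decision nodes, chance nodes, and end nodes that carry payoff vectors. A choice among several options is a binary tree owned by one player.

To obtain a Markov game, take the nodes as states and add an absorbing state. Let $h(s)$ be one plus the length of the longest path from the root to $s$. If play reaches $s$ early, it waits there with zero reward regardless of the actions. The node is executed at time $h(s)$. Pairs $(h,s)$ with $h>h(s)$ are unreachable and lead to the absorbing state. Thus a Markov strategy uses one mixed action per node, however the node is reached.

At most one action per node is declared *unlogged*. The logging strategy avoids unlogged actions and is otherwise uniform. We take $d_h$ to be its state-action distribution. This has two consequences.

- **(F1)** The data can be sampled without knowing any rewards or transitions that are reachable only through unlogged actions.
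- **(F2)** If no deviation from $\pi$ by at most $k$ players leads to an unlogged action, then $C_k(\pi)\le2^H$. Indeed, every action on such a trajectory has logging probability at least $1/2$.

### B.4 From the Surrogate to the True Gap

Consider a graph with a special end node $\bot$, entered only by unlogged actions, where every unlogged action leads to $\bot$. Let $\overline V_j(\pi)$ be player $j$'s best response value when $\bot$ pays 1. Let $\underline V_j(\pi)$ be its value when $\bot$ pays 0. Put
$$\psi_j=\overline V_j-\underline V_j\ge0,\qquad \Psi=\sum_j\psi_j.$$

**Lemma 2.** Let $\Pi$ be the class of deterministic Markov strategies, or of $b$-bit strategies for a fixed $b$. Suppose a polynomial-time map sends instances of an NP-hard promise problem to such graphs, of depth at most a constant $D$, so that:

- On yes instances, some deterministic Markov $\pi^*$ has $\Psi(\pi^*)=0$, and no deviation from it by at most $k$ players reaches $\bot$.
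- On no instances, $\Psi\ge\epsilon'$ throughout $\Pi$.

Let $\epsilon<\epsilon'\le1$. Unless $\mathsf{NP}=\mathsf{RP}$, no efficient learner outputs a strategy in $\Pi$ with gap at most $\epsilon$, under the promise that some deterministic Markov NE has $C_k\le2^H$. Here $H=D+O(m\log(m/(\epsilon'-\epsilon)))$.

*Proof.* Choose the least $L$ with $3m^22^{-L}<\epsilon'-\epsilon$. Replace $\bot$ by a subgame with a key $\kappa\in\{0,1\}^L$. In it, the players take turns entering $L$ bits. The first correct string ends the game with payoff 1 for everyone. If none is correct, everyone receives 0.

Each player can secure 1 in this subgame. Hence
$$\mathrm{Gap}(\pi)=\Psi(\pi)-m\,p_\kappa(\pi),$$
where $p_\kappa(\pi)$ is the probability that the key is entered under $\pi$. For fixed $\pi$ and uniform $\kappa$, we have $\mathbb E_\kappa p_\kappa(\pi)\le m2^{-L}$.

Sample data using (F1), run the learner, and compute $\Psi$ of its output by dynamic programming. Accept if the output lies in $\Pi$ and $\Psi<\epsilon'$. No instances are never accepted.

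On yes instances, $\pi^*$ is an NE for every key, and (F2) gives the promise. The output is independent of $\kappa$. By Markov's inequality, $mp_\kappa\le3m^22^{-L}$ with probability at least $2/3$. The learner succeeds with probability at least $2/3$, so we accept with probability at least $1/3$. Repetition gives an $\mathsf{RP}$ algorithm. ∎

## C Proofs in Section 3

### C.1 Proofs of Propositions 1 and 2

We work on the event of Lemma 1. Write $x'_j$ for the vector $(x_j^{a,s'})_{s'}$.

*Proof of Proposition 1.* By Lemma 1(i) and backward induction over histories, $x_j$ is at least player $j$'s best response value for $j\ge1$. Likewise $x_0$ is at most the average value. Hence $\mathrm{Gap}\le\Phi$.

Lemma 1(i) also gives
$$q_j(a)\le r_{h,j}+P_hx'_j+2\beta_h\quad(j\ge1),\qquad q_0(a)\ge r_{h,0}+P_hx'_0-2\beta_h.\tag{3}$$
The second inequality uses $r_{h,0}+P_hx'_0\le1$, which holds because $x'_0$ is at most the true average value.

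For Markov $\pi$, let $\pi'_j$ maximize $q_j$ at every state owned by $j$. Telescoping (3) gives
$$x_j\le V_j^{\pi'_j,\pi_{-j}}+2\,\mathbb E_{\pi'_j,\pi_{-j}}\sum_h\beta_h,\qquad x_0\ge\frac1m\sum_jV_j^\pi-2\,\mathbb E_\pi\sum_h\beta_h.\tag{4}$$
Now apply Lemma 1(ii). ∎

*Proof of Proposition 2.* For (a), set $e_{H+1}=0$ and
$$e_h(s,a)=\min\{1,\ 3\beta_h(s,a)+\widehat P_he_{h+1}(s,a)\}.$$
Let $e_h(s)$ be the maximum over $a$ if $i$ owns $(h,s)$, and the minimum otherwise. The other players take minimizing actions. Player $i$ then maximizes $q_i$ by backward induction. Call the result $\widehat\pi$.

Let $\Delta_h(s)\le1$ be the difference between $x_i$ and player $i$'s true value under $\widehat\pi$ at $(h,s)$. If $\Delta_{h+1}\le e_{h+1}$, then (3) and Lemma 1(i) give, for $a=\widehat\pi_h(s)$,
$$\Delta_h(s)\le\min\{1,(2\beta_h+P_he_{h+1})(s,a)\}\le e_h(s,a)\le e_h(s).$$
Therefore $\mathrm{Gap}_i(\widehat\pi)\le e_1(s_1)$.

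Now fix any Markov $\pi$. Let the other players follow $\pi$, and let $i$ maximize $e_h(s,a)$. Telescoping $e_h(s,a)\le(4\beta_h+P_he_{h+1})(s,a)$ along this strategy gives $e_1(s_1)\le4\mathcal E(C(\pi))$.

For (b), let every owner maximize its own coordinate of $q$. Then we may take $\pi'_j=\pi_j$ in (4), so $\mathrm{Gap}_j\le2\mathcal E(C_m)$ for all $j$. ∎

### C.2 Proof of Theorem 1

We reduce from Gap-3SAT. Let $\mathcal F_1$ be the list of clauses. Let $\mathcal F_2$ contain one pair $\{z,\bar z\}$ for each occurrence of a literal $z$. A *coloring* maps literals to $\{1,2\}$. It *misses* a set in $\mathcal F_c$ if that set has no literal of color $c$.

**Lemma 3.** On a yes instance, some coloring $\chi^*$ misses no set. On a no instance, every coloring misses at least a $\gamma$ fraction of $\mathcal F_1$ or of $\mathcal F_2$.

*Proof.* For the first claim, give true literals color 1 and false literals color 2.

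Conversely, suppose a coloring misses less than a $\gamma$ fraction of each list. Whenever exactly one literal of a variable has color 1, make it true. Set the remaining variables arbitrarily. A violated clause is either missed or contains a literal whose pair is missed. So less than a $\gamma+3\gamma$ fraction of the clauses is violated. ∎

**The game.** Choose an integer $K$, then integers $R,L$ and a rational $\theta>0$, such that
$$(1-\gamma)^K+2^{-K}+\frac1R+(K+m)(\theta+2^{1-L})+2\theta\le\frac{\epsilon}{3m}.\tag{5}$$
In particular $R\ge2$ and $2\theta<1$.

A *gate* is a node with an owner, a different player called its referee, and a successor node. It is either *live* or *dead*. The owner may skip to the successor, or take an unlogged action and enter $L$ bits. If the gate is live and the bits equal a key $\kappa$, the gate *opens*: the game ends, the referee receives 0, and everyone else receives 1. Any other attempt ends the game with zero payoffs with probability $\theta$, and otherwise leads to the successor.

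For each pair of players $i<j$, call $i$ side 1 and $j$ side 2, and fix a third player as referee. Build a separate copy of the following nodes for each pair.

- **Cells.** There is a cell $(z,t_1,t_2)$ for each literal $z$ and each $(t_1,t_2)\in[R]^2$. It has $K$ consecutive stages. At each stage, the referee selects either a gate owned by side 1 or a gate owned by side 2. Both gates have the same successor, the next stage. After the last stage, everyone receives $\theta$.
- **Test for side $c$.** Up to $K$ times, chance draws a uniform set from $\mathcal F_c$, and side $c$ accepts or rejects it. If all are rejected, everyone receives $\theta$. Once a set is accepted, the referee picks a literal $z$ in it and an index $t\in[R]$. Side $c$ then picks $t'\in[R]$. Play moves to cell $(z,t,t')$ if $c=1$, and to cell $(z,t',t)$ if $c=2$. The two tests share the cells.

The game begins with players $1,\dots,m$ in turn either passing or challenging another player. If all pass, everyone receives $2\theta$. The first challenge, say by $i$ against $j$, leads through one *checkpoint* for each player $l\ne i$. It then leads to $i$'s test in the copy for $\{i,j\}$. At the checkpoint for $l$, a referee outside $\{i,l\}$ selects one of $R$ gates owned by $l$, all with the same successor.

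For a yes instance, fix $\chi^*$ from Lemma 3 and an index $t^*\in[R]$. Exactly the following gates are dead:

- gate number $t^*$ at each checkpoint;
- side 2's gates in the cells $(z,t^*,\cdot)$ with $\chi^*(z)=1$;
- side 1's gates in the cells $(z,\cdot,t^*)$ with $\chi^*(z)=2$.

The horizon is constant, and $S$ is linear in the size of the formula. The states, the owners and the data distribution do not depend on $(\chi^*,t^*,\kappa)$.

**Lemma 4.** For all $t^*$ and $\kappa$, every SPE has $C(\pi^*)\le2^H$.

*Proof.* Fix an SPE. Call a node *neutral* if every player's value there is $\theta$. We work backward through the game.

*Cells.* At a live gate the owner can secure 1. Hence some gate of that cell opens almost surely, both sides have value 1, and the referee has value 0. At a dead gate with a neutral successor, the owner skips, because $(1-\theta)\theta<\theta$.

By induction over stages, a cell with dead gates is neutral. In it, the referee always selects the dead gate and its owner always skips. A cell without dead gates gives both sides 1 and the referee 0.

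*Tests.* Consider the test for side $c$. If the referee picks $(z,t)$ with $\chi^*(z)=c$ and $t=t^*$, all $R$ available cells are neutral. After any other choice, some available cell has no dead gates. Side $c$ then obtains 1 and the referee obtains 0. A choice of the first kind exists because $\chi^*$ misses no set. So the referee makes such a choice, and the test is neutral.

*Checkpoints.* Suppose the successor is neutral. A live gate would be opened, giving the referee 0. So the referee selects the dead gate, its owner skips, and the checkpoint is neutral.

It follows that every challenge yields $\theta$, while passing by all players yields $2\theta$. By backward induction, every player passes.

Now let one player $i$ deviate. If it challenges, it is the referee of no subsequent node. Every gate then visited is dead, belongs to another player, and is skipped. No unlogged action occurs, so (F2) applies. ∎

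**Decoding a strategy.** Fix a Markov strategy $\pi$ and a pair of players. For a cell, let $a_c$ be the product, over its $K$ stages, of the probability that the referee does not select side $c$'s gate. Since $\lambda(1-\lambda)\le1/4$,
$$a_1a_2\le4^{-K}.$$

Set $\chi(z)=1$ if there is a row $t$ with $a_1(z,t,t')>2^{-K}$ for all $t'$. Otherwise set $\chi(z)=2$. If $\chi(z)=2$, every row contains a cell with $a_1\le2^{-K}$. If $\chi(z)=1$, every column meets row $t$ in a cell with $a_2\le2^{-K}$. This proves:

> $(*)$ If $\chi(z)\ne c$, then whichever index the referee picks with $z$, side $c$ can choose a cell with $a_c\le2^{-K}$.

Call $\pi$ *informative* if, for some pair, the decoded coloring misses less than a $\gamma$ fraction of both lists. This can be checked in polynomial time from $\pi$ and the formula.

**Lemma 5.** Fix a yes instance and a Markov strategy $\pi$ that is not informative. Over independent uniform $t^*$ and $\kappa$, the probability that two players have $\mathrm{Gap}_j(\pi)\le1-\epsilon$ is at most $1/3$.

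*Proof.* In each pair, there is a side $c$ such that the decoded coloring misses at least a $\gamma$ fraction of $\mathcal F_c$. Call the player on that side *vulnerable*. Any two players include a vulnerable one.

Let $i$ be vulnerable, and consider the following deviation. It challenges the corresponding opponent, accepts the first missed set, chooses a cell by $(*)$, and enters $\kappa$ at its own gates.

First sample the path that would result if every gate led directly to its successor. Because $\pi$ is Markov, this path can be coupled to agree with real play until an attempt at a gate ends the game. The sampled path is independent of $(t^*,\kappa)$ and contains at most $K+m$ gates.

If an earlier player challenges, the path contains a gate of $i$ at a checkpoint. Otherwise it contains a gate of $i$ with probability at least $1-(1-\gamma)^K-2^{-K}$. The first such gate is dead with probability at most $1/R$. Averaged over $\kappa$, each earlier gate ends the game with probability at most $\theta+2^{-L}$. Hence
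$$\mathbb E\big[1-V_i^{*,\pi_{-i}}\big]\le(1-\gamma)^K+2^{-K}+\frac1R+(K+m)(\theta+2^{-L}).$$

Under $\pi$ itself, a payoff above $2\theta$ requires someone to enter the key. The same coupling gives
$$\mathbb E\,V_i^\pi\le2\theta+(K+m)2^{-L}.$$
By (5), the nonnegative variable $1-\mathrm{Gap}_i(\pi)$ has mean at most $\epsilon/(3m)$. Apply Markov's inequality and a union bound over the vulnerable players. ∎

*Proof of Theorem 1.* Given a formula, sample data using (F1), run the learner, and accept if its output is informative. By Lemma 3, no instances are never accepted.

On a yes instance, Lemma 4 gives promise (a) for every $(t^*,\kappa)$. So the learner succeeds with probability at least $2/3$. Its output is independent of $(t^*,\kappa)$. By Lemma 5, it succeeds with an uninformative output with probability at most $1/3$. We therefore accept with probability at least $1/3$, which implies $\mathsf{NP}=\mathsf{RP}$.

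For promise (b), let an opened gate pay 1 to everyone. Take a deterministic strategy in which all players pass, all gates are skipped, and the referees act as in Lemma 4. A lone deviator never meets one of its own gates and receives at most $2\theta$. This strategy is therefore an NE, and (F2) gives $C\le2^H$. Lemma 5 and the reduction are unchanged. ∎

### C.3 Two Extensions

**Running time.** With Dinur's reduction, a 3SAT instance of size $N$ gives $S=N\,\mathrm{polylog}\,N$. A learner using $2^{S^{1-c}}$ time and samples would therefore solve 3SAT in randomized time $2^{o(N)}$. This contradicts the randomized exponential time hypothesis.

**Uniform logging.** Let $N$ be the size of the formula. Before entering a key, require the owner to play a fixed public action $N$ times in a row. Any other action counts as a failed attempt. Lemmas 4 and 5 go through with the same arguments.

Uniformly random play completes such a prefix with probability at most $(K+m)2^{-N}$. So polynomially many samples can be simulated without $(\chi^*,t^*,\kappa)$, up to total variation distance $o(1)$. Unilateral deviations from an SPE still execute only a constant number of nodes, and actions taken while waiting do not affect the state. Hence $C(\pi^*)$ remains bounded by a constant. This rules out learners polynomial in $S$ and $H$ for uniformly logged data.

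### C.4 Proof of Theorem 2

Take Label Cover with soundness $\nu=2^{-\alpha T}<\epsilon$. For a player $i\in\{1,2\}$, write $i'$ for the other player. Build the following nodes for each $i$.

- **Switches.** For each right vertex $v$ and label $\tau$, player $i'$ owns a node $(i,v,\tau)$ with actions *on* and *off*. Both end the game. Player $i$ receives 1 for on and 0 for off. Player $i'$ receives 0.
- **Payment of $i$.** Chance draws a left vertex $u$, player $i'$ picks $\sigma\in\Sigma'$, and chance draws an edge $(u,v)$. Play moves to switch $(i,v,p_{uv}(\sigma))$.
- **Audit by $i$.** Chance draws a right vertex $v$, player $i'$ names $\tau$, and player $i$ names $\tau'\ne\tau$. Play moves to switch $(i,v,\tau')$.
- **Challenge by $i$.** Player $i'$ either moves to $\bot$ or continues. If it continues, a fair coin either starts the audit by $i$, or ends the game with payoff 1 to $i$ and 0 to $i'$.

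At the root, player 1 challenges or passes. If it passes, player 2 challenges or passes. If both pass, a fair coin selects whose payment is run.

**Yes instances.** Let $f$ satisfy every edge. Both players pass and never move to $\bot$. In its role as $i'$, each player names labels according to $f$ and turns on exactly the switches $(i,v,f(v))$.

Each player receives $1/2$. It has no move in its own payment and receives 0 in the other payment. A challenge also yields $1/2$, since the audit reaches a switch that is off. Reaching $\bot$ requires both players to deviate. Thus $\Psi=0$.

**No instances.** Fix a Markov strategy. For each $v$, consider the probabilities of on at the switches $(i,v,\cdot)$. Let $f_i(v)$ be a label with the largest probability. Let $y_i$ be the average over $v$ of the second largest probability, and let $z_i$ be player $i$'s value in its payment.

Player $i$ can secure $y_i$ in its audit. In its payment, the label $f_i(v)$ is reached with probability at most $\nu$, so $z_i\le y_i+\nu$. Let $B_i$ be its best response value at the start of its challenge, with $\bot$ paying 1. Then
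$$B_i\ge\frac{1+y_i}{2}\ge\frac{z_i}{2}+\frac{1-\nu}{2}.$$

The quantity $\Psi$ is affine in player 1's mixed action at the root, so it suffices to consider its two pure actions.

If player 1 challenges, then $\overline V_2=1$ and $\underline V_2=0$. Hence $\Psi\ge1$.

Suppose player 1 passes, and player 2 challenges with probability $p$. Then
$$\psi_2\ge B_2-pB_2-(1-p)\frac{z_2}{2}\ge(1-p)\frac{1-\nu}{2},$$
$$\psi_1\ge\max\Big\{B_1,\ p+(1-p)\frac{z_1}{2}\Big\}-(1-p)\frac{z_1}{2}\ge\max\Big\{\frac{1-\nu}{2},\ p\Big\}.$$
Therefore
$$\Psi\ge(1-\nu)\Big[\max\{\tfrac12,p\}+\tfrac{1-p}{2}\Big].$$
The bracket is at least $3/4$, and it equals 1 for $p\in\{0,1\}$. Lemma 2 with $k=1$ gives both claims. ∎

## D Proofs in Section 4

### D.1 Proof of Theorem 3

Thinning discards vectors but never changes them. By induction, each element of $X_h(s)$ is exactly the profile of the strategy described by its stored choices.

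We claim that the profile of any strategy at $(h,s)$ is within $4\eta(H-h+1)$ of an element of $X_h(s)$ in the maximum norm. This is clear at $H+1$. For the inductive step, replace each successor profile by a nearby list element. The maps (1) and (2) do not increase this error. The algorithm adds four errors, each at most $\eta$:

1. the $S$ thinnings in Step 1;
2. rounding the mixed action to a distribution with entries in $\Lambda$, which changes it by at most $\eta$ in $\ell_1$;
3. the $A$ thinnings in Step 2, since $z\mapsto z\oplus_\lambda q$ is 1-Lipschitz;
4. the thinning in Step 3.

This proves the claim. The surrogate is $2m$-Lipschitz in the profile, so for every strategy $\pi$,
$$\Phi(\pi^{\mathrm{output}})\le\Phi(\pi)+8mH\eta=\Phi(\pi)+\epsilon.$$
Proposition 1 now gives the gap bound.

Each $X_h(s)$ has at most $(1+1/\eta)^{m+1}$ elements, which gives the memory bound. Each intermediate thinned list has at most $(1+\max(S,A)/\eta)^{m+1}$ elements. So the algorithm performs $(mSAH/\epsilon)^{O(m)}$ arithmetic operations after forming the estimates.

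For a bit-level implementation, round the empirical rewards and the bonus to polynomial precision, rounding the bonus upward enough to preserve Lemma 1(i). Lemma 1(ii) then changes by a negligible additive amount, which can be absorbed in $\epsilon$. All list entries have polynomial bit length. ∎

### D.2 Proof of Theorem 4

Let $\ell=\lfloor(m-1)/2\rfloor\ge m/4$. Let $t$ be the largest integer with $4^{-t-1}/(m+1)\ge2\epsilon$. Since $\epsilon\le(64m)^{-2}$, we have $t\ge\frac14\log_2(1/\epsilon)$.

Take Label Cover with $T=\ell t$ and soundness $\nu=2^{-\alpha T}$. With $c=\alpha/16$, the hypothesis on $b$ gives $2^b\nu\le1/2$.

Identify $\Sigma$ with the grid $\{0,2^{-t},\dots,1-2^{-t}\}^\ell$. For $\tau\in\Sigma$, define a payoff vector $g(\tau)$ and a weight vector $\omega(\tau)$ in $[0,1]^m$ by
$$g_{2l-1}(\tau)=\tau_l,\quad g_{2l}(\tau)=1-\tau_l^2,\qquad \omega_{2l-1}(\tau)=\tau_l,\quad\omega_{2l}(\tau)=\tfrac12\qquad(l\le\ell).$$
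All other coordinates, including coordinate $m$, are zero. For $\tau'\ne\tau$,
$$\langle\omega(\tau),\,g(\tau)-g(\tau')\rangle=\tfrac12\|\tau-\tau'\|_2^2\ge\tfrac12\,4^{-t}.\tag{6}$$

**The game.** Chance draws a left vertex $u$, player $m$ picks $\sigma\in\Sigma'$, and chance draws an edge $(u,v)$. Put $\tau=p_{uv}(\sigma)$. At nodes that record $(v,\tau)$, players $1,\dots,m-1$ in turn choose to *stay* or *quit*.

- If all stay, play moves to a node that records only $v$. There player $m$ picks $\tau'\in\Sigma$, and the payoffs are $g(\tau')$.
- If player $j$ quits, the other $m-1$ players choose *stop* or *go* in increasing order. The first stop ends the game. Player $j$ then receives $g_j(\tau)$, those who chose go receive 1, and the rest receive 0. If all choose go, play reaches $\bot$.

**Yes instances.** Player $m$ follows a satisfying labeling, and everyone always stays and stops. A player $j<m$ receives $g_j(\tau)$ whether it stays or quits. Player $m$ receives 0 at every end node other than $\bot$. Reaching $\bot$ requires all $m$ players to deviate. Hence $\Psi=0$, and the first condition of Lemma 2 holds with $k=m-1$.

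**No instances.** Fix a $b$-bit strategy. Let $E$ be the event that all stay, and put $p=1-\Pr(E)$.

First let a player deviate by always choosing go. In the comparison defining $\psi_j$, it gains 1 whenever it would have stopped and whenever play would have reached $\bot$. It loses nothing on other paths. Every quit is followed by a stop or by $\bot$, so summing over players gives
$$\Psi\ge p.\tag{7}$$

Next let $y(v,\tau)=\mathbb E[g(\tau')\mid v,\tau,E]$, defined arbitrarily if the conditioning event has probability zero. Let player $j<m$ quit whenever $g_j(\tau)>y_j(v,\tau)$, and otherwise follow its strategy. Quitting yields at least $g_j(\tau)$ when $\bot$ pays 1. Couple the deviation with the original play, and bound the loss outside $E$ by 1. This gives
$$\psi_j\ge\mathbb E\big[\mathbf 1_E\,(g_j(\tau)-y_j(v,\tau))_+\big]-p.$$
Sum over $j<m$, and use $\omega_j(\tau)\in[0,1]$ and (6):
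$$\Psi\ge\tfrac12\,4^{-t}\Pr(E,\ \tau'\ne\tau)-(m-1)p.\tag{8}$$

Let $\rho_{v,w}$ be the law of $\tau'$ when the node for $v$ is executed with memory $w$. For each fixed $w$, the law of $\sigma$ given $u$ and the laws $\rho_{v,w}$ define a randomized labeling. Its expected value is at most $\nu$. Therefore
$$\Pr(E,\ \tau'=\tau)\le\sum_w\mathbb E\,\rho_{v,w}(\tau)\le2^b\nu\le\tfrac12.$$

Substituting in (8) gives $\Psi\ge4^{-t-1}-mp$. By (7),
$$\Psi\ge\frac{4^{-t-1}}{m+1}\ge2\epsilon.$$
The graph has depth $O(T+m)$. Lemma 2 with $\epsilon'=2\epsilon$ proves the theorem, with $H=O(m\log(1/\epsilon))$. ∎
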